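# Functional-Input Gaussian Processes Are Asymptotically Efficient under Misspecified Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian process surrogate requires a kernel whose smoothness is rarely known. With Euclidean inputs, a wrong smoothness costs prediction efficiency even asymptotically. We prove that this cost disappears when the inputs are random functions. For an infinite-dimensional Gaussian input law with regularly decaying spectrum, kriging with any Matérn kernel is asymptotically as accurate as the best predictor under any other. If the working and true smoothness parameters are $\nu$ and $\nu_*$, the relative excess of the mean squared prediction error is $2\{\nu-\nu_*+\nu_*\log(\nu_*/\nu)+o(1)\}/D_n$, where $D_n\to\infty$ is an explicit effective dimension. The usual prediction intervals, computed with the wrong kernel and the maximum likelihood scale, have asymptotically exact coverage. The results hold for a large class of radial kernels and allow the true process to contain noise that the model ignores.

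## 1. Introduction

Many computer experiments take a function as input, such as the refractive index in a scattering problem. Sung et al. (2022) proposed a functional-input Gaussian process (GP) for this setting, whose nonlinear kernel is a Matérn function of the $L_2$ distance between inputs. They bounded its mean squared prediction error (MSPE) by a logarithmic rate, assuming the kernel is correct. Their experiments fix the smoothness at $\nu=5/2$ and show that the model predicts well, with coverage near or above the nominal level. Since a simulator does not come with a known smoothness, a basic question is what a wrong choice costs.

For Euclidean inputs, this question has been studied at length. Stein (1988, 1990) showed that kriging with a wrong covariance is asymptotically efficient if that covariance has the correct local behavior. The proviso is essential. For equally spaced observations on a line, a wrong smoothness costs a constant factor at best (Stein, 1999, Chapter 3). For Matérn kernels, efficiency uniformly over linear predictands holds exactly when the smoothness is correct (Kirchner and Bolin, 2022). Wang, Tuo and Wu (2020) and Tuo and Wang (2020) give convergence rates under misspecification, and Sollich (2002) gives approximate learning curves. For functional inputs, Reding, López-Lopera and Bachoc (2024) study parameter estimation, but I know of no efficiency theory for a misspecified kernel.

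The closest phenomenon occurs in high-dimensional kernel regression. When the dimension grows like a power of the sample size, part of the kernel acts as a ridge penalty, and different kernels can behave alike (El Karoui, 2010; Liang and Rakhlin, 2020; Ghorbani et al., 2021). Bartlett et al. (2020) and Barzilai and Shamir (2024) analyze this self-induced regularization under assumptions on the eigenvalues and eigenfunctions.

This paper fixes the input distribution, the working kernel and the true kernel, and lets only the sample size grow. The working predictor is shown to be asymptotically efficient, whatever its smoothness and lengthscale. Its vanishing loss of efficiency is determined exactly, and its prediction intervals are shown to be asymptotically correct.

The reason is that every radial kernel on a Hilbert space is a mixture of Gaussian kernels $\exp(-t\|g-g'\|^2)$. With functional inputs there is a sharp threshold $T_n$, which depends on the input law and not on the mixture. Components with $t<T_n$ are learned almost perfectly, and those with $t>T_n$ look like independent noise. Two kernels therefore give different predictions only through a narrow window around $T_n$. The exact loss comes from a local limit theorem for the eigenvalues of this window.

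Section 2 describes the model. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. Functional-Input Gaussian Process with a Misspecified Kernel

### 2.1 Kernels

Let $\Omega\subset\mathbb R^d$, and write $\|\cdot\|$ for the norm of $L_2(\Omega)$. By Schoenberg (1938), the continuous radial kernels on $L_2(\Omega)$ are the mixtures
$$K(g,g')=\int G_t(g,g')\,\mu(dt),\qquad G_t(g,g')=e^{-t\|g-g'\|^2},\tag{2.1}$$
where $\mu$ is a finite measure on $[0,\infty)$. We say that $K$ has *smoothness* $\nu>0$ if, on some half-line $[t_0,\infty)$, the measure $\mu$ has a positive $C^1$ density $\mu'$ with
$$t\mu''(t)/\mu'(t)\to-\nu-1\qquad(t\to\infty).\tag{2.2}$$

The Matérn kernel of Sung et al. (2022), with parameters $\nu$ and $\gamma$, has $\mu'(t)\propto t^{-\nu-1}e^{-\nu\gamma^2/t}$, so it has smoothness $\nu$. So does the powered exponential kernel $\exp(-\gamma\|g-g'\|^{2\nu})$ for $\nu<1$. Nothing is assumed about $\mu$ on $[0,t_0]$. In particular, an atom at zero represents a random constant mean.

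The *working kernel* $K$ has smoothness $\nu>0$. The *true kernel* $K_*$, with measure $\mu_*$, is of one of two types:

- a kernel of smoothness $\nu_*>0$;
- such a kernel plus a nugget $\tau^2 1\{g=g'\}$ with $\tau>0$. We then set $\nu_*=0$ and regard $\tau^2$ as an atom of $\mu_*$ at $\infty$, with $G_\infty(g,g')=1\{g=g'\}$.

### 2.2 Inputs and predictors

Let $P_0$ be a Gaussian measure on $L_2(\Omega)$ with covariance eigenvalues $a_1\ge a_2\ge\cdots>0$. Assume that, for some $\alpha>1$ and $C_0<\infty$,
$$j^\alpha a_j\le C_0\,i^\alpha a_i\qquad\text{for all } i\le j.\tag{2.3}$$
This holds if $a_j\asymp j^{-\alpha}$, as for Brownian motion and Matérn processes. It also holds if $a_{2j}/a_j\to0$, which covers exponential decay.

The training inputs $g_1,\dots,g_n$ and the test input $g_0$ are independent with law $P$, where $P\le RP_0$ for a constant $R$. For example, $P$ may be $P_0$ conditioned on a Sobolev ball or a positivity constraint of positive probability. It may also be a posterior arising from the prior $P_0$ and a bounded likelihood.

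Let $f$ be a centered GP with covariance $K_*$, independent of the inputs, and let $\mathbf y_n=(f(g_1),\dots,f(g_n))^T$. The working predictor and its nominal variance are
$$\hat f_K(g)=\mathbf k_n(g)^T\mathbf K_n^{-1}\mathbf y_n,\qquad \sigma_n^2(g)=K(g,g)-\mathbf k_n(g)^T\mathbf K_n^{-1}\mathbf k_n(g),$$
where $\mathbf K_n=(K(g_i,g_j))_{i,j=1}^n$ and $\mathbf k_n(g)=(K(g,g_i))_{i=1}^n$. Define
$$\mathrm{MSPE}_n(K)=\mathbb E\{f(g_0)-\hat f_K(g_0)\}^2 .$$
Since $\hat f_{K_*}$ is the conditional mean, $\mathrm{MSPE}_n(K_*)$ is the smallest error attainable by any predictor.

### 2.3 Effective dimension

Define $b_j=b_j(t)\ge0$ by $b_j(1+b_j)=2ta_j$, and put
$$S(t)=\sum_j\{(1+b_j)\log(1+b_j)-b_j\log b_j\},$$
$$D(t)=2tS'(t)=\sum_j\frac{2b_j(1+b_j)}{1+2b_j}\log\Big(1+\frac1{b_j}\Big).$$
The function $S(t)$ is the entropy of the eigenvalues of $G_t$ under $P_0$, that is, a kernel entropy in the sense of Bach (2022). It increases from $0$ to $\infty$. Define $T_n$ and $D_n$ by
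$$S(T_n)=\log n,\qquad D_n=D(T_n).$$
The $j$th term of $D(t)$ tends to one as $ta_j\to\infty$. Thus $D_n$ counts, roughly, the input coordinates that $n$ runs can resolve, and $D_n\to\infty$. Neither $T_n$ nor $D_n$ depends on the kernels.

## 3. Prediction under a Misspecified Kernel

### 3.1 Asymptotic efficiency

**Theorem 1.** *Under the assumptions of Section 2, the following hold as $n\to\infty$.*

*(1) $\mathrm{MSPE}_n(K_*)\sim\mu_*(T_n,\infty]$, and*
$$\frac{\mathrm{MSPE}_n(K)}{\mathrm{MSPE}_n(K_*)}=1+O(1/D_n).$$

*(2) If $P=P_0$, then, with $0\log0=0$,*
$$\frac{\mathrm{MSPE}_n(K)}{\mathrm{MSPE}_n(K_*)}=1+\frac2{D_n}\Big\{\nu-\nu_*+\nu_*\log\frac{\nu_*}{\nu}+o(1)\Big\}.\tag{3.1}$$

The constant in braces is the Kullback–Leibler divergence between Poisson laws with means $\nu_*$ and $\nu$. It vanishes only at $\nu=\nu_*$. It grows linearly as $\nu\to\infty$, but only logarithmically as $\nu\to0$. A working kernel that is too rough is therefore inexpensive, whereas in Euclidean problems it can slow the rate of convergence. Lengthscales do not appear even in the second-order term.

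**Corollary 1.** *Let $P=P_0$. If $a_j\sim aj^{-\alpha}$, the factor $2/D_n$ in (3.1) can be replaced by $\alpha/\log n$. If $\log(1/a_j)\sim bj$, it can be replaced by $(b/\log n)^{1/2}$.*

For instance, take Brownian inputs, for which $\alpha=2$, and use $\nu=5/2$ when the truth is $\nu_*=1/2$. The relative excess error is then asymptotic to $(4-\log5)/\log n$.

At the endpoint $\nu_*=0$, the working predictor interpolates noisy data and still attains the optimal error in the limit, with relative excess $2\nu/D_n$. In fixed Euclidean dimension, Laplace kernel interpolation of noisy data is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). The value $2\nu/D_n$ agrees with the heuristic formula of Mallinar et al. (2022), with $D_n$ in place of the Euclidean dimension.

### 3.2 Uncertainty quantification

In practice the working covariance is $\sigma^2K$, and $\sigma^2$ is estimated by maximum likelihood as $\hat\sigma^2=\mathbf y_n^T\mathbf K_n^{-1}\mathbf y_n/n$. The next theorem shows that this single estimate repairs the predictive variance.

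**Theorem 2.** *Under the assumptions of Section 2,*
$$\frac{\hat\sigma^2\sigma_n^2(g_0)}{\mathbb E[\{f(g_0)-\hat f_K(g_0)\}^2\mid g_0,\dots,g_n]}\to1\quad\text{in probability}.$$
*Consequently, $\{f(g_0)-\hat f_K(g_0)\}/\{\hat\sigma\sigma_n(g_0)\}$ converges in distribution to a standard normal variable.*

The usual prediction intervals thus have asymptotically exact coverage. By Theorem 1, they also have the same asymptotic length as the intervals based on the true kernel.

### 3.3 Comparison with basis expansion

Sung et al. (2022) found empirically that their model outperforms a GP fitted to a few principal component scores. The next corollary shows that truncation can cost much more than a wrong smoothness.

**Corollary 2.** *Let $P=P_0$, $a_j\sim aj^{-\alpha}$ and $\nu_*>0$. Consider any predictor that uses the test input only through its first $M_n$ principal component scores under $P_0$. If $M_n=o\{(\log n)^{\alpha/(\alpha-1)}\}$, then its MSPE divided by $\mathrm{MSPE}_n(K)$ tends to infinity, for every working smoothness $\nu>0$.*

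## 4. Concluding Remarks

For functional inputs, the smoothness of a radial kernel affects neither prediction efficiency nor interval coverage to first order. Its second-order effect is given by (3.1).

Several limits should be noted. The quantity $D_n$ grows slowly, so the loss can be appreciable at practical sample sizes, and no numerical study is reported here. Efficiency is measured at a random test input, which is weaker than the uniform notion of Kirchner and Bolin (2022). The two kernels must be radial in the same norm, and the squared exponential kernel is excluded. Parameters other than $\sigma^2$ are held fixed. Extensions to deterministic designs and to misspecified norms remain open.

# Supplementary Materials

## S1. Notation and the Spectrum of Gaussian Kernels

By translation invariance, assume that $P_0$ is centered, with independent coordinates $x_j$ of variance $a_j$. Statements hold for all large $n$. The letters $C,c$ denote positive constants independent of $n$, and constants in exponents do not depend on the exponent $p$ below. Choose one $t_0\ge1$ for both kernels, and put
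$$m(t)=\sum_j\min(1,ta_j),\qquad T=T_n,\qquad m=m(T),\qquad \delta=m^{-1/2}\log m,$$
$$s=\mu(Te^\delta,\infty],\qquad s_*=\mu_*(Te^\delta,\infty],\qquad N=n+1.$$
Then $m\to\infty$ and $m\le CT$. Let $u(t)=t/T$ for $t\ge T$, and $u(t)=T/\max(t,1)$ for $t<T$.

A quantity is *negligible* if it is $O(m^{-p})$ for every $p$. It is *$u$-negligible* if it is $O\{(um)^{-p}\}$ for every $p$, uniformly in $u$.

By (2.2) and Karamata's theorem,
$$T\mu'(T)/s\to\nu,\qquad T\mu_*'(T)/s_*\to\nu_*.$$
Also, $\mu(t,\infty]/s$ and, for $t\ge t_0$, $\mu'(t)/\mu'(T)$ lie between $cu^{-C}$ and $Cu^C$, and $\mu[0,\infty]/s\le CT^C$. The same bounds hold for $\mu_*$ and $s_*$. Since $\nu>0$,
$$\mu_*'(t)/s_*\le Cu(t)^C\mu'(t)/s\qquad(t\ge t_0).\tag{S1.1}$$

We use the following *rank-$k$ split*. Let $J$ be a bounded continuous positive semidefinite kernel, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ under $P_0$. Project $J(\cdot,g)$, in its reproducing kernel Hilbert space (RKHS), onto the first $k$ eigenfunctions and onto their complement. This gives $J=J^{\le k}+J^{>k}$. Both parts are positive semidefinite, the first has rank at most $k$, and
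$$\int J^{>k}(g,g)\,dP_0=\sum_{j>k}\lambda_j,\qquad \iint (J^{>k})^2\,dP_0\,dP_0=\sum_{j>k}\lambda_j^2,$$
$$\int J^{>k}(g,g')^2P_0(dg')\le\lambda_{k+1}J^{>k}(g,g).$$

The integral operator $\mathcal G_t$ of $G_t$ on $L_2(P_0)$ is a tensor product over coordinates. Put $q_j=b_j/(1+b_j)\asymp\min(1,ta_j)$. The $j$th factor has eigenvalues $(1-q_j)q_j^k$, $k\ge0$, and orthonormal eigenfunctions
$$\varphi_{j,k}=(1+2b_j)^{1/4}e^{-b_j\xi_j^2/2}\,\mathrm{He}_k\big((1+2b_j)^{1/2}\xi_j\big)/\sqrt{k!},\qquad \xi_j=x_j/\sqrt{a_j}$$
(Zhu et al., 1997; Rasmussen and Williams, 2006, Section 4.3.1). The Hermite generating function gives
$$\sum_k\langle1,\varphi_{j,k}\rangle z^k/\sqrt{k!}=(1-q_j^2)^{1/4}e^{q_jz^2/2}.$$
Hence $\langle1,\varphi_{j,k}\rangle^2\le q_j^k$, and it vanishes for odd $k$. It follows that
$$\|\mathcal G_t^{-1/4}1\|_{L_2(P_0)}^2\le\prod_j(1-q_j)^{-3/2}\le C\qquad(t_0\le t\le2t_0).\tag{S1.2}$$

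The eigenvalues of $\mathcal G_t$ sum to one. Draw one with probability equal to its value, and let $X_t$ be minus its logarithm. Then
$$X_t=\sum_j\{\log(1+b_j)+Y_j\},\qquad Y_j=k_j\log(1/q_j),$$
where the $k_j$ are independent and geometric. The mean of $X_t$ is $S(t)$, and its variance is
$$V(t)=\sum_jb_j(1+b_j)\log^2(1+1/b_j).$$

Fix $\kappa\in(1/\alpha,1)$. Applying (2.3) with $i$ the first index such that $ta_i<1$ gives $\sum_jq_j^\kappa\le Ci\le C\{m(t)+1\}$. Also,
$$\Pr(Y_j>y)\le\min(q_j,e^{-y})\le q_j^\kappa e^{-(1-\kappa)y},$$
so $\mathbb EY_j^k\le k!\,C^kq_j^\kappa$ for $k\geq1$. Therefore
$$cm(t)\le D(t),V(t)\le C\{m(t)+1\},\tag{S1.3}$$
and Bernstein's inequality gives
$$\Pr\{|X_t-S(t)|\ge x/2\}\le2\exp\Big\{-\frac{cx^2}{m(t)+1+x}\Big\}.\tag{S1.4}$$
In particular, $D_n\asymp m$ and $\log n=S(T)\le Cm\log T$.

Let $\Lambda_t(k)$ be the sum of the $\lfloor k\rfloor$ largest eigenvalues of $\mathcal G_t$, and let $\|\cdot\|_1$ denote the trace norm.

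**Lemma 1.**

*(1) $\|\mathcal G_t-\mathcal G_{t'}\|_1\le C\int_t^{t'}m(y)\,dy/y$ for $0\le t<t'$.*

*(2) For $t\ge Te^\delta$, $\Lambda_t(n)$ is $u$-negligible. It is at most $3u^{-cm}$ if $u\ge2$.*

*(3) For $t\le Te^{-\delta}$ and each fixed $p$, $1-\Lambda_t\{n(um)^{-p}\}$ is $u$-negligible.*

*Proof.* (1) The $j$th factor of $\mathcal G_t$ is $\mathbb E\mathcal R_\zeta$, where $\zeta$ is normal with mean zero and variance $2t$, and $\mathcal R_\zeta$ has kernel $\cos\zeta(x_j-x_j')$. Expanding the cosine gives $\|\mathcal R_\zeta-\mathcal R_0\|_1\le C\min(1,\zeta^2a_j)$. Differentiating the normal density shows that the derivative of this factor in $\log t$ has trace norm at most $C\min(1,ta_j)$. Every factor has trace norm one, so these bounds add.

(2) and (3). Let $x=|S(t)-\log n|$. We use (S1.3) and the facts that $m(y)$ increases and $m(y)/y$ decreases. For $t>T$,
$$x\ge c\max\{m\log u,\ m(t)(1-1/u)\}.$$
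For $t<T$,
$$x\ge c\max\{m(\sqrt T)\log u,\ m(1-1/u)\}.$$
For $e^\delta\le u\le2$, the exponent in (S1.4) is thus at least $c\log^2m$. For $u\ge2$, it is at least $cx$. In both cases, this exponent and $x$ exceed any fixed multiple of $\log(um)$, uniformly in $u$. The claims follow from
$$\Lambda_t(n)\le\Pr(X_t\le\log n+x/2)+e^{-x/2},\qquad 1-\Lambda_t(ne^{-x/2})\le\Pr(X_t>\log n-x/2).\qquad\square$$

Divide $[0,Te^{-\delta}]$ into *low blocks*: the *bottom block* $[0,t_0]$ and the nonempty intervals
$$(Te^{-\delta}2^{-l-1},\,Te^{-\delta}2^{-l}]\cap(t_0,\infty),\qquad l\ge0.$$
Divide $(Te^\delta,\infty)$ into the *high blocks* $(Te^\delta2^l,Te^\delta2^{l+1}]$, $l\ge0$. On each block, $u(t)$ is constant up to a bounded factor, and we denote its largest value by $u$. Write $K_I=\int_IG_t\,\mu(dt)$.

**Lemma 2.** *Let $I$ be a low block and fix $p$. Then $K_I/s$ is a sum of two positive semidefinite kernels. The first has rank $O\{N(um)^{-p}\}$. The diagonal of the second has $P$-mean $O\{(um)^{-p}\}$. The same holds for $K_*$, with $s_*$ in place of $s$.*

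*Proof.* Cut $I$ into $\lceil(um)^{p'}\rceil$ pieces of equal length, and replace $\mathcal G_t$ on each piece by its value at one point. The total weight is $\mu(I)/s\le Cu^C$. By Lemma 1(1) and $m(y)\le\min(m,Cy)$, the error in trace norm is at most $Cu^Cm(um)^{-p'}$.

Truncate each of these operators at rank $n(um)^{-2p'}$. By Lemma 1(3), the further error is $u$-negligible. This bounds the sum of the eigenvalues of $K_I/s$ beyond rank $Cn(um)^{-p'}$. Take $p'$ large, apply the split at that rank, and use $P\le RP_0$. $\square$

## S2. Conditioning of the Kernel Matrix

Index $N\times N$ matrices by $0,\dots,n$, and put
$$A=\big(K(g_i,g_j)/s\big)_{i,j},\qquad Q=A^{-1},\qquad \mathbf w=Q\mathbf e_0/Q_{00}.$$
Define $A_*$ and $Q_*$ likewise from $K_*/s_*$. The vector $\mathbf w$ minimizes $\mathbf x^TA\mathbf x$ subject to $x_0=1$. With $\mathbf y=(f(g_0),\dots,f(g_n))^T$, the prediction error is $\mathbf w^T\mathbf y$. Hence
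$$\sigma_n^2(g_0)=s/Q_{00},\qquad \mathrm{MSPE}_n(K)=s_*\,\mathbb E\,\mathbf w^TA_*\mathbf w,\qquad \mathrm{MSPE}_n(K_*)=s_*\,\mathbb E\,(Q_*)_{00}^{-1}.\tag{S2.1}$$

All random matrices below transform naturally under permutations of the inputs, so $\mathbb EZ_{00}=N^{-1}\mathbb E\operatorname{tr}Z$. Put
$$\|Z\|_{(p)}=(N^{-1}\mathbb E\operatorname{tr}|Z|^p)^{1/p}.$$
Let $\mathbf G_t$ be the Gram matrix of $G_t$. The product construction in the next proof is modeled on one from the theory of interpolating sequences (Berndtsson, Chang and Lin, 1987).

**Lemma 3.** *For $t\ge Te^\delta$, $\|\mathbf G_t-I\|_{(1)}$ is $u$-negligible. There are random variables $d_i>0$ with $A\succeq\operatorname{diag}(d_i)$ such that*
$$d_0^{-1},\qquad Q_{00}^{-1},\qquad (Q^2)_{00},\qquad \|\mathbf w\|,\qquad T^{-C}\|Q\|_{\rm op}$$
*have bounded moments of every order. The same holds for $A_*$.*

*Proof.* Fix $t$, write $\Lambda=\Lambda_t(n)$, and let $\Gamma$ be the Gram matrix of $G_t^{>n}$. Since $n\lambda_{n+1}\le\Lambda$,
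$$\mathbb E(1-\Gamma_{ii})\le R\Lambda,\qquad \mathbb E\sum_{j\ne i}\Gamma_{ij}^2\le R\Lambda.$$
Separate $\mathbf G_t-I$ into $\mathbf G_t-\Gamma$, the diagonal of $\Gamma-I$, and the off-diagonal part of $\Gamma$. This gives $\|\mathbf G_t-I\|_{(1)}\le2R\Lambda+(R\Lambda)^{1/2}$, which proves the first claim.

*Lower bound on $A$.* Let $\mathcal H_t$ be the RKHS of $G_t$. Let $l_i\in\mathcal H_t$ have minimal norm subject to $l_i(g_j)=1\{i=j\}$. Then $1-\|l_i\|^{-2}$ is the squared norm of the projection of $G_t(\cdot,g_i)$ onto the span of the other $n$ kernel sections. By Ky Fan's maximum principle, its mean is at most $R\Lambda$. Call $i$ *$t$-good* if
$$\|l_i\|^2\le2,\qquad \Gamma_{ii}\ge1/2,\qquad \sum_{j\ne i}\Gamma_{ij}^2\le1.$$
By Markov's inequality, this fails with probability at most $5R\Lambda$.

Put $z_i=G_t^{>n}(\cdot,g_i)$. For $\mathbf x\in\mathbb R^N$, define
$$h=\sum_{i\text{ good}}x_i\,\Gamma_{ii}^{-2}\,l_iz_i^2 .$$
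Then $h(g_i)=x_i1\{i\text{ good}\}$. Pointwise multiplication is a contraction from $\mathcal H_t^{\otimes3}$ to $\mathcal H_{3t}$, so
$$\|h\|_{\mathcal H_{3t}}^2\le32\sum_{i,j\text{ good}}|x_ix_j|\,\Gamma_{ij}^2\le64\sum_{i\text{ good}}x_i^2 .$$
Since $\sum_ix_ih(g_i)\le(\mathbf x^T\mathbf G_{3t}\mathbf x)^{1/2}\|h\|_{\mathcal H_{3t}}$, we obtain
$$\mathbf G_{3t}\succeq\tfrac1{64}\operatorname{diag}(1\{i\text{ is }t\text{-good}\}).$$
We may therefore take
$$d_i=(64s)^{-1}\mu\{t:i\text{ is }(t/3)\text{-good}\},$$
where every index is good at $t=\infty$. For $u\ge2$, Markov's inequality and Lemma 1(2) give
$$\Pr\{d_0<\mu(3uT,\infty]/(128s)\}\le Cu^{-cm}.$$
Hence $\Pr(d_0^{-1}>Cu^C)\le Cu^{-cm}$, and $d_0^{-1}$ has bounded moments. A union bound with $N\le T^{Cm}$ gives the claim for $\|Q\|_{\rm op}\le\max_id_i^{-1}$. Also, $(Q^2)_{00}^p\le(Q^{2p})_{00}$ and $\operatorname{tr}Q^{2p}\le\sum_id_i^{-2p}$, which gives the claim for $(Q^2)_{00}$.

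*Upper bound on $Q_{00}^{-1}$.* Let $t$ be the right endpoint of a low block, and put $\beta=\mu(t,\infty]/s\ge1$. Summing Lemma 2 over the blocks in $[0,t]$ gives $A=L+Z$, where $L,Z\succeq0$ and
$$\operatorname{rank}L\le k=O\{N(um)^{-p}\},\qquad Z_{ii}=\beta+\zeta_i,\qquad \zeta_i\ge0,\qquad \mathbb E\zeta_i=O\{(um)^{-p}\}.$$
Let $B=\{i:Q_{ii}^{-1}>4\beta\}$ and $\zeta=\sum_i\zeta_i$. The principal submatrix $A_B$ satisfies $(A_B^{-1})_{ii}\le Q_{ii}$, so $\operatorname{tr}A_B^{-1}\le|B|/(4\beta)$. Apply the Cauchy–Schwarz inequality on the null space of $L_B$:
$$(|B|-k)_+^2\le\operatorname{tr}Z_B\,\operatorname{tr}A_B^{-1}\le\tfrac14|B|(|B|+\zeta/\beta).$$
Thus $|B|\le2k+\zeta/(2\beta)$. Taking expectations shows that $\Pr(Q_{00}^{-1}>Cu^C)$ is $u$-negligible. Since also $Q_{00}^{-1}\le A_{00}\le CT^C$, all its moments are bounded.

Finally, $\|\mathbf w\|^2=(Q^2)_{00}/Q_{00}^2$. $\square$

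## S3. Reduction to the Critical Window

Split the mixture (2.1) at $Te^{-\delta}$ and $Te^\delta$, and write
$$A=A^{\rm lo}+W+A^{\rm hi},\qquad A_*=A_*^{\rm lo}+W_*+A_*^{\rm hi}.$$
The matrices $A^{\rm hi}$ and $A_*^{\rm hi}$ have unit diagonal. The matrix $W$ has constant diagonal $\omega\sim2\nu\delta$, and $W_*\preceq CW$ by (S1.1). Put
$$\tilde A=I+W,\qquad \tilde Q=\tilde A^{-1},\qquad \tilde{\mathbf w}=\tilde Q\mathbf e_0/\tilde Q_{00},$$
and define $\tilde A_*$ and $\tilde Q_*$ likewise. Note that $1\le\tilde Q_{00}^{-1}\le1+\omega$.

**Lemma 4.** *The following quantities are negligible:*

*(1) $\|Q-\tilde Q\|_{(1)}$ and $\mathbb E|Q_{00}^{-1}-\tilde Q_{00}^{-1}|$, and their analogues for $K_*$;*

*(2) $N^{-1}\mathbb E\operatorname{tr}(QA_*^{\rm lo})$ and $\mathbb E\,\mathbf w^TA_*^{\rm lo}\mathbf w$;*

*(3) $\mathbb E|\mathbf w^TA_*\mathbf w-\tilde{\mathbf w}^T\tilde A_*\tilde{\mathbf w}|$.*

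*Proof.* (1) Fix $\varepsilon=m^{-p}$. By Lemmas 2 and 3, $A-\tilde A$ is the sum of a matrix of rank at most $\varepsilon N$ and a symmetric matrix with $\|\cdot\|_{(1)}\le\varepsilon^2$. Separating the eigenvalues of the latter at modulus $\varepsilon$ gives
$$A-\tilde A=L+F,\qquad \mathbb E\operatorname{rank}L\le2\varepsilon N,\qquad \|F\|_{\rm op}\le\varepsilon.$$
On the null space of $L\tilde Q$, we have $Q-\tilde Q=-QF\tilde Q$. Treating its orthogonal complement by the Cauchy–Schwarz inequality yields
$$\|Q-\tilde Q\|_{(1)}\le\varepsilon\|Q\|_{(1)}+(2\varepsilon)^{1/2}\|Q-\tilde Q\|_{(2)}\le C\varepsilon^{1/2}.$$
So $\mathbb E|Q_{00}-\tilde Q_{00}|$ is negligible. The claim for the reciprocals follows by the Cauchy–Schwarz inequality and the moment bounds of Lemma 3. The proof for $K_*$ is the same.

(2) We first record two inequalities for a random matrix $Z\succeq0$:
$$N^{-1}\mathbb E\operatorname{tr}(QZ)\le\mathbb E(Z_{00}/d_0),\tag{S3.1}$$
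$$\mathbb E\,\mathbf w^TZ\mathbf w\le C\{\beta N^{-1}\mathbb E\operatorname{tr}(QZ)\}^{1/2}\quad\text{if }Z\preceq\beta(A+I)\text{ for a constant }\beta.\tag{S3.2}$$
The first follows from $Q\preceq\operatorname{diag}(1/d_i)$. For the second, $Q\operatorname{diag}(d_i)Q\preceq Q$ gives
$$\mathbb E(d_0Q_{00}^2\,\mathbf w^TZ\mathbf w)\le N^{-1}\mathbb E\operatorname{tr}(QZ).$$
Lemma 3 gives $\mathbb E\{\mathbf w^TZ\mathbf w/(d_0Q_{00}^2)\}\le C\beta$. The Cauchy–Schwarz inequality completes the proof of (S3.2).

Let $B\preceq A$ be the contribution of one low block to $A$, and write $B=L+Z$ as in Lemma 2. Since $L\preceq A$, we have $\operatorname{tr}(QL)\le\operatorname{rank}L$. Since $Z_{00}\le Cu^C$, (S3.1) and Lemma 3 control $\operatorname{tr}(QZ)$. Hence $N^{-1}\mathbb E\operatorname{tr}(QB)$ is $u$-negligible, and by (S3.2) so is $\mathbb E\,\mathbf w^TB\mathbf w$. By (S1.1), the same holds for every low block of $A_*$ except possibly the bottom one.

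For the bottom block, take $t'\in[t_0,2t_0]$ and $\varepsilon\in(0,1)$. Let $h$ be the projection of the constant function $1$ onto the eigenfunctions of $\mathcal G_{t'}$ with eigenvalues above $\varepsilon^2$. Then
$$\sup|h|\le\|h\|_{\mathcal H_{t'}}\le1/\varepsilon,$$
and (S1.2) gives $\mathbb E\{1-h(g_0)\}^2\le C\varepsilon$. Thus $\mathbb E|1-h(g_0)|^{5/2}\le C\varepsilon^{1/2}$.

Let $H=\operatorname{diag}(h(g_i))$. The Schur product theorem gives $H\mathbf G_tH\preceq\varepsilon^{-2}\mathbf G_{t+t'}$, and therefore
$$\mathbf G_t\preceq2\varepsilon^{-2}\mathbf G_{t+t'}+2(I-H)\mathbf G_t(I-H).$$
Average over $t'\in[t_0,2t_0]$, and integrate over $t\in[0,t_0]$ against $\mu_*/s_*$. The bottom block $B_*$ of $A_*$ then satisfies
$$B_*\preceq CT^C\varepsilon^{-2}B^\circ+Z,\qquad Z\succeq0,\qquad (\mathbb EZ_{00}^{5/4})^{4/5}\le CT^C\varepsilon^{2/5}.$$
Here $B^\circ$ is the sum of the low blocks of $A$ that meet $(t_0,3t_0]$. These have $u\asymp T$, so their contributions are $O(T^{-p})$ for every $p$.

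By (S3.1) and Hölder's inequality, $N^{-1}\mathbb E\operatorname{tr}(QZ)\le CT^C\varepsilon^{2/5}$. By Lemma 3,
$$\mathbb E\,\mathbf w^TZ\mathbf w\le A_{00}^2\,\mathbb E(\|Q\|_{\rm op}^2Z_{00})\le CT^C\varepsilon^{2/5}.$$
Taking $\varepsilon$ to be a high power of $1/T$ and summing over blocks proves (2).

(3) Let $\bar{\mathbf G}$ be the average of $\mathbf G_t$ over one high block, under either $\mu$ or $\mu_*$, and put $Z=(\bar{\mathbf G}^{1/2}-I)^2$. Since $\bar{\mathbf G}$ has unit diagonal and $(\sqrt x-1)^2\le|x-1|$,
$$0\le Z_{00}\le2,\qquad \mathbb EZ_{00}\le\|\bar{\mathbf G}-I\|_{(1)}.\tag{S3.3}$$
Also, $Z\preceq\bar{\mathbf G}+I\preceq Cu^C(A+I)$. By Lemma 3, (S3.1) and (S3.2), $\mathbb E\,\mathbf w^TZ\mathbf w$ is $u$-negligible. Moreover,
$$|\mathbf w^T(\bar{\mathbf G}-I)\mathbf w|\le2\|\mathbf w\|(\mathbf w^TZ\mathbf w)^{1/2}+\mathbf w^TZ\mathbf w.$$
Averaging over the high blocks shows that $\mathbb E|\mathbf w^T(A^{\rm hi}-I)\mathbf w|$ and $\mathbb E|\mathbf w^T(A_*^{\rm hi}-I)\mathbf w|$ are negligible. Together with (2), this shows that $\mathbb E|\mathbf w^T(A_*-\tilde A_*)\mathbf w|$ is negligible.

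Since $\tilde{\mathbf w}$ minimizes $\mathbf x^T\tilde A\mathbf x$ subject to $x_0=1$,
$$(\mathbf w-\tilde{\mathbf w})^T\tilde A(\mathbf w-\tilde{\mathbf w})=\mathbf w^T\tilde A\mathbf w-\tilde Q_{00}^{-1}\le Q_{00}^{-1}-\tilde Q_{00}^{-1}+|\mathbf w^T(A^{\rm hi}-I)\mathbf w|.$$
The right side has negligible mean. Now (3) follows from $\tilde A_*\preceq C\tilde A$ and $\tilde{\mathbf w}^T\tilde A\tilde{\mathbf w}\le1+\omega$. $\square$

## S4. Eigenvalues of the Critical Window

Let $\pi$ be the restriction of $\mu/s$ to $(Te^{-\delta},Te^\delta]$. Thus $\pi(dt)=\{\nu+o(1)\}\,dt/t$ uniformly, and $\pi$ has mass $\omega$. Let $\mathcal M=\int\mathcal G_t\,\pi(dt)$, and put $v=2\nu/D_n\asymp1/m$.

**Lemma 5.** *Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $N\mathcal M$. Uniformly for $m^{-2}\le x\le m^2$,*
$$\#\{j:x_j>x\}\sim Nv/x.$$

*Proof.* Let $\mathcal N(\ell)$ be the number of eigenvalues of $\mathcal M$ above $e^{-\ell}$, and put $\theta(\ell)=e^{-\ell}\mathcal N(\ell)$. It suffices to show that $\theta(\ell)\sim v$ uniformly for $|\ell-\log n|\le\sqrt m/2$. Put $\ell_0=\log^2m$. We first compute averages of $\theta$ over intervals of length $\ell_0$, and then show that $\theta$ is almost constant on such intervals.

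*Step 1: averages.* Define
$$\Phi(\ell)=\int_\ell^\infty\theta=\operatorname{tr}\min(\mathcal M,e^{-\ell}),\qquad \Psi(\ell)=\int\Pr(X_t\ge\ell)\,\pi(dt).$$
The map $\mathcal A\mapsto\operatorname{tr}\min(\mathcal A,e^{-\ell})$ is concave on positive operators and vanishes at zero. Since $\omega\le1$, this gives $\Phi(\ell)\ge\Psi(\ell)$.

For the reverse bound, we use
$$\Phi(\ell)\le e^{-\ell}\operatorname{rank}\mathcal L+\|\mathcal M-\mathcal L\|_1,$$
which holds for every finite-rank $\mathcal L$. Cut the window into $\lceil m^3\rceil$ intervals of equal $\pi$-mass. In each, choose a point $t$ where $\Pr(X_t\ge\ell-5\log m)$ is at most its $\pi$-average over that interval. At each chosen point, keep the eigenvalues of $\mathcal G_t$ above $m^5e^{-\ell}$. There are at most $m^{-5}e^\ell$ of them. Lemma 1(1) then gives
$$\Phi(\ell)\le\Psi(\ell-5\log m)+Cm^{-2}.$$

In the window, the summands of $X_t$ have total third absolute central moment $O(m)$, and $V(t)\asymp m$. The Berry–Esseen theorem gives $\Psi=\Psi_0+O(m^{-1}\log m)$, where $\Psi_0$ is obtained by replacing $X_t$ by a normal variable with mean $S(t)$ and variance $V(t)$.

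Every summand of $D(t)$ and $V(t)$ has bounded logarithmic derivative in $\log t$. Hence both functions are constant across the window up to a factor $1+O(\delta)$. Under the change of variable $y=S(t)$, the measure $\pi$ becomes $\{v+o(v)\}\,dy$, on an interval containing $\log n\pm c\sqrt m\log m$. Thus $-\Psi_0'(\ell)\sim v$ uniformly for $|\ell-\log n|\le\sqrt m$. Combining these estimates gives
$$\frac1{\ell_0}\int_\ell^{\ell+\ell_0}\theta\sim v\qquad\text{uniformly for }|\ell-\log n|\le\sqrt m/2.\tag{S4.1}$$

*Step 2: no oscillation.* We localize in a few coordinates, as in the classical proof of Weyl's law. Put $r=\lfloor\log^8m\rfloor$ and $\eta=m^{-1/8}$. The number of indices with $Ta_j\ge1$ is of order $m$, so (2.3) gives
$$Ta_r\ge c(m/r)^\alpha\ge m.$$

Let $\phi$ be the standard normal density of $\xi=(\xi_1,\dots,\xi_r)$. Shift the grid $\eta\mathbb Z^r$ uniformly at random, and center a cube of side $\eta(1-\eta)$ at every grid point. Let $\chi$ indicate that $\xi$ lies in one of these cubes. Then $\mathbb E(1-\chi)\le r\eta$ pointwise, where in this step $\mathbb E$ refers to the shift.

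Let $\mathcal N_1$ be the counting function of $\chi\mathcal M\chi$. Compression gives $\mathcal N_1\le\mathcal N$. Conversely, let $\Pi$ project onto the first $\mathcal N(\ell)$ eigenfunctions of $\mathcal M$. Then
$$\chi\mathcal M\chi\succeq e^{-\ell}\chi\Pi\chi,\qquad \mathbb E\operatorname{tr}\{\Pi(1-\chi)\Pi\}\le r\eta\,\mathcal N(\ell).$$
The operators $\chi\Pi\chi$ and $\Pi\chi\Pi$ have the same nonzero eigenvalues. Markov's inequality therefore gives
$$\mathbb E\,\mathcal N_1(\ell+2\sqrt{r\eta})\ge(1-\sqrt{r\eta})\,\mathcal N(\ell).$$

Next, remove the cubes whose centers lie outside $\mathbb B=\{|z|^2\le2r\}$. This changes $\chi\mathcal M\chi$ by at most $Ce^{-cr}$ in trace norm, and at most $e^{Cr\log m}$ cubes remain.

Any two remaining cubes are separated by $\eta^2$ in some coordinate $j\le r$. In that coordinate, the kernel of $\mathcal G_t$ between them is
$$\exp\{-ta_j(y+y'+\eta^2)^2\},\qquad y,y'\ge0.$$
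Expanding the square writes this as $e^{-ta_j\eta^4}$ times an inner product of vectors of norm at most one. The corresponding block therefore has trace norm at most $e^{-c\sqrt m}$. Deleting all off-diagonal blocks is thus a negligible perturbation in trace norm.

A perturbation of trace norm $\zeta$ changes a counting function by at most $C\zeta e^\ell/\eta$, after a shift of $\ell$ by $\eta$. So these deletions contribute $o(1/m)$ to $\theta$.

Let $n_0$ be the counting function for the kernel of $\mathcal M$ on one cube, using Lebesgue measure for $\xi$ and the Gaussian law for the other coordinates. By translation invariance, $n_0$ does not depend on the cube. The trace of this operator is at most $\eta^r$, so
$$\theta_0(y):=\eta^{-r}e^{-y}n_0(y)\in[0,1].$$
On the cube centered at $z\in\mathbb B$, we have $\phi(\xi)=\phi(z)e^{O(r\eta)}$. The counting function of its block therefore lies between the two values $n_0\{\ell+\log\phi(z)\pm Cr\eta\}$. Averaging the sum of these counts over the shift leads to the function
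$$\tilde\theta(\ell)=\int_{\mathbb B}\theta_0\{\ell+\log\phi(z)\}\,\phi(z)\,dz.$$
The preceding comparisons show that, uniformly in $\ell$,
$$\{1-o(1)\}\,\tilde\theta\{\ell-o(1)\}-o(1/m)\le\theta(\ell)\le\{1+o(1)\}\,\tilde\theta\{\ell+o(1)\}+o(1/m).$$

Up to a negligible error, $\tilde\theta$ is a translate of the convolution of $\theta_0$ with the gamma density of $|\xi|^2/2$. This density has negligible mass outside $r/2\pm\sqrt r\log m$. Inside that range, a shift by at most $2\ell_0$ changes its logarithm by
$$O(\ell_0r^{-1/2}\log m)=O(1/\log m).$$
Because $0\le\theta_0\le1$, it follows that
$$\theta(\ell)\le\{1+o(1)\}\,\theta(\ell')+o(1/m)\qquad\text{whenever }|\ell-\ell'|\le\ell_0.$$
This bound is symmetric in $\ell$ and $\ell'$. Together with (S4.1), it proves the lemma. $\square$

## S5. Proof of Theorem 1

By (S2.1) and Lemma 4(1), $\mathrm{MSPE}_n(K_*)\sim s_*\sim\mu_*(T,\infty]$. By Lemma 4(1) and 4(3),
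$$\frac{\mathrm{MSPE}_n(K)-\mathrm{MSPE}_n(K_*)}{s_*}=\mathbb E\mathcal D+o(v),\qquad \mathcal D=\tilde{\mathbf w}^T\tilde A_*\tilde{\mathbf w}-(\tilde Q_*)_{00}^{-1}.\tag{S5.1}$$

For a positive definite matrix $H$, define the seminorm
$$[\mathbf x]_H^2=\min_{\lambda\in\mathbb R}(\mathbf x-\lambda\mathbf e_0)^TH(\mathbf x-\lambda\mathbf e_0)=\mathbf x^TH\mathbf x-(H\mathbf x)_0^2/H_{00}.$$
Then $\mathcal D=[\tilde A_*\tilde{\mathbf w}]_{\tilde Q_*}^2$.

*Step 1: the two windows are almost proportional.* Put
$$\rho_n=\frac{\mu_*'(T)/s_*}{\mu'(T)/s}\to\rho:=\frac{\nu_*}{\nu}.$$
By (2.2), $W_*=\rho_nW+Y$, where $-C\delta\rho_nW\preceq Y\preceq C\delta\rho_nW$. Set $H=(I+\rho_nW)^{-1}$. Then $\tilde Q_*$ lies between $(1\pm C\delta)H$.

Writing $Y=\rho_nW^{1/2}Y_1W^{1/2}$ with $\|Y_1\|_{\rm op}\le C\delta$ gives $Y\tilde Q_*Y\preceq C\delta^2W$. Also,
$$\tilde{\mathbf w}^TW\tilde{\mathbf w}=\tilde Q_{00}^{-1}-\|\tilde{\mathbf w}\|^2\le\omega.$$
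Hence $[Y\tilde{\mathbf w}]^2_{\tilde Q_*}\le C\delta^3=o(v)$.

Now $\tilde A_*=\rho_n\tilde A+(1-\rho_n)I+Y$, and $\tilde A\tilde{\mathbf w}$ is a multiple of $\mathbf e_0$. Therefore, with deterministic error bounds,
$$\mathcal D^{1/2}=\{1+O(\delta)\}\,|1-\rho_n|\,[\tilde Q\mathbf e_0]_H+o(v^{1/2}).\tag{S5.2}$$

*Step 2: removing the small eigenvalues.* Fix $\varepsilon\in(0,1]$, and let $k=\#\{j:x_j>\varepsilon\}\sim Nv/\varepsilon$. The rank-$k$ split of the window kernel gives
$$W=L+\Delta+E.$$
Here $L\succeq0$ has rank at most $k$, $\Delta$ is diagonal with $0\preceq\Delta\preceq\omega I$, and $E$ has zero diagonal. Eigenvalues $x_j\le m^{-2}$ contribute at most $m^{-2}N\omega$ to $\sum_{j>k}x_j^2$. Applying Lemma 5 to the others gives
$$\|E\|_{(2)}^2\le R^2N^{-1}\sum_{j>k}x_j^2\le C\varepsilon v.$$
Throughout this section, $C$ is independent of $\varepsilon$, and $n\to\infty$ with $\varepsilon$ fixed.

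Put $M=L(I+L)^{-1}$. The resolvent identity gives $\|\tilde Q-(I+\Delta+L)^{-1}\|_{(2)}\le\|E\|_{(2)}$. The matrix
$$(I+\Delta+L)^{-1}-(I+\Delta)^{-1}+M$$
has rank at most $2k$ and operator norm at most $2\omega$. Thus
$$\tilde Q=(I+\Delta)^{-1}-M+F,\qquad \|F\|_{(2)}^2\le C\varepsilon v.$$
The diagonal term does not affect the seminorm, and $H\preceq I$. Hence
$$\mathbb E\big([\tilde Q\mathbf e_0]_H-[M\mathbf e_0]_H\big)^2\le C\varepsilon v.\tag{S5.3}$$

Take $\varepsilon=1$. Since $\mathbb E[M\mathbf e_0]_H^2\le\|M\|_{(2)}^2\le k/N$, equations (S5.1)–(S5.3) prove part (1).

*Step 3: the spectrum of $L$.* Now let $P=P_0$. Let $\boldsymbol\varphi(g)\in\mathbb R^k$ collect the first $k$ orthonormal eigenfunctions of $\mathcal M$, and put
$$\Xi=\operatorname{diag}(x_1,\dots,x_k),\qquad \hat\Gamma=N^{-1}\sum_{i=0}^n\boldsymbol\varphi(g_i)\boldsymbol\varphi(g_i)^T.$$
The nonzero eigenvalues of $L$ are those of $\Xi^{1/2}\hat\Gamma\,\Xi^{1/2}$. The window kernel has diagonal $\omega$, so $|\boldsymbol\varphi(g)|^2\le N\omega/\varepsilon$. Consequently,
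$$\mathbb E\operatorname{tr}(\hat\Gamma-I)^2\le N^{-1}\mathbb E|\boldsymbol\varphi(g_0)|^4\le k\omega/\varepsilon.$$
After a modification of expected rank $o(k)$, the matrix $\hat\Gamma$ therefore lies between $(1\pm\omega^{1/4})I$.

Consider the function
$$\psi(x)=\frac{x^2}{(1+x)^2(1+\rho_nx)}.$$
It takes values in $[0,1]$, has total variation at most two, and has bounded derivative in $\log x$. Eigenvalue interlacing, monotonicity and Lemma 5 give
$$N^{-1}\mathbb E\operatorname{tr}\psi(L)=N^{-1}\sum_{j\le k}\psi(x_j)+o(v)=v\int_\varepsilon^\infty\frac{dx}{(1+x)^2(1+\rho x)}+o(v).\tag{S5.4}$$
The same calculation with $\rho_n$ replaced by zero gives $\|M\|_{(2)}^2\le2v$.

*Step 4: conclusion.* By definition,
$$[M\mathbf e_0]_H^2=(MHM)_{00}-(HM)_{00}^2/H_{00}.$$
We have $H_{00}\ge(1+\rho_n\omega)^{-1}$ and $\|(I-H)\mathbf e_0\|^2\le\rho_n\omega$. Also, $\|M\mathbf e_0\|^2\le M_{00}\le\omega$. So the last term is at most $C\omega M_{00}$, whose mean is at most $C\omega k/N=o(v)$.

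The difference $H-(I+\rho_nL)^{-1}$ is the sum of a matrix of operator norm at most $\rho_n\omega$ and a matrix with $\|\cdot\|_{(2)}\le\rho_n\|E\|_{(2)}$. Hence
$$\big|\mathbb E(MHM)_{00}-N^{-1}\mathbb E\operatorname{tr}\psi(L)\big|\le C\omega\|M\|_{(2)}^2+C\|E\|_{(2)}\|M\|_{(2)}\le C\varepsilon^{1/2}v.$$
Combine this with (S5.2)–(S5.4). Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\frac{\mathbb E\mathcal D}{v}\to(1-\rho)^2\int_0^\infty\frac{dx}{(1+x)^2(1+\rho x)}=1-\rho+\rho\log\rho.$$
Substituting $v=2\nu/D_n$ and $\rho=\nu_*/\nu$ in (S5.1) proves (3.1). $\square$

## S6. Proof of Theorem 2

By Lemma 4, $Q_{00}\to1$ in probability. Moreover,
$$1\le\tilde{\mathbf w}^T\tilde A_*\tilde{\mathbf w}\le1+C\omega,$$
so Lemma 4(3) gives $\mathbf w^TA_*\mathbf w\to1$ in probability. The ratio in the theorem equals
$$\frac{s\hat\sigma^2/s_*}{Q_{00}\,\mathbf w^TA_*\mathbf w}.$$
It therefore suffices to show that $s\hat\sigma^2/s_*\to1$ in probability.

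Given the inputs, represent $\mathbf y/\sqrt{s_*}$ as $\mathbf y'+(A_*^{\rm hi})^{1/2}\mathbf z$. Here $\mathbf z$ is standard normal, and $\mathbf y'$ is an independent centered Gaussian vector with covariance $A_*^{\rm lo}+W_*$. Then $\mathbf r=\mathbf y/\sqrt{s_*}-\mathbf z$ has conditional covariance
$$A_*^{\rm lo}+W_*+\{(A_*^{\rm hi})^{1/2}-I\}^2.$$
Apply Lemma 4(2) to the first term and (S3.1) to the second. For the third, use (S3.1) together with (S3.3), which also holds with $A_*^{\rm hi}$ in place of $\bar{\mathbf G}$. This gives $N^{-1}\mathbb E\,\mathbf r^TQ\mathbf r\to0$.

The variable $N^{-1}\mathbf z^TQ\mathbf z$ has conditional mean $N^{-1}\operatorname{tr}Q$ and conditional variance $2N^{-2}\operatorname{tr}Q^2$. By Lemmas 3 and 4(1), these tend in probability to one and zero. The triangle inequality in the norm defined by $Q$ now gives
$$\mathbf y^TQ\mathbf y/(Ns_*)\to1\quad\text{in probability}.$$

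Finally, the Schur complement formula gives
$$\mathbf y^TQ\mathbf y=ns\hat\sigma^2+Q_{00}(\mathbf w^T\mathbf y)^2,$$
and the last term is $O_P(s_*)$. This proves the first assertion. The second follows from Slutsky's theorem, because the prediction error is centered and Gaussian given the inputs. $\square$

## S7. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Write $D(t)=\sum_j\mathsf d(ta_j)$. The function $\mathsf d$ is continuous, tends to one at infinity, and satisfies $\mathsf d(y)\le C\min(1,y^\kappa)$ for each $\kappa\in(0,1)$.

If $a_j\sim aj^{-\alpha}$, dominated convergence of Riemann sums gives
$$D(t)\sim(at)^{1/\alpha}\int_0^\infty\mathsf d(y^{-\alpha})\,dy.$$
Hence
$$\log n=\frac12\int_0^{T_n}D(t)\,\frac{dt}t\sim\frac{\alpha D_n}2,\qquad T_n\asymp(\log n)^\alpha.$$

If $\log(1/a_j)\sim bj$, then $D(t)\sim(\log t)/b$. Hence $\log n\sim(\log T_n)^2/(4b)$, and $D_n\sim2\{(\log n)/b\}^{1/2}$. $\square$

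*Proof of Corollary 2.* Obtain $g_0'$ from $g_0$ by independently resampling all scores after the first $M_n$. The predictor takes the same value at both inputs and has the same MSPE at each. That MSPE is therefore at least
$$\frac14\,\mathbb E\{f(g_0)-f(g_0')\}^2=\frac12\int\Big\{1-\prod_{j>M_n}(1+4ta_j)^{-1/2}\Big\}\mu_*(dt)\ge\frac14\,\mu_*(t_n,\infty),$$
where $t_n=1/\sum_{j>M_n}a_j\asymp(M_n+1)^{\alpha-1}$.

The assumption on $M_n$ gives $t_n=o(T_n)$. The tail of $\mu_*$ is regularly varying with index $-\nu_*<0$, so $\mu_*(t_n,\infty)/\mu_*(T_n,\infty)\to\infty$. Theorem 1(1) completes the proof. $\square$
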